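# How Few Iterations Does K-fold Orthogonal Matching Pursuit Need?

Claude

*Autonomous unpublished manuscript*

**Abstract:** K-fold Orthogonal Matching Pursuit (KOMP) selects $K$ atoms at a time in the hope of finishing early. Yet the known guarantees that cover all $T$-sparse signals allow it at least $T$ iterations. We ask for the least number of iterations that any compressive measurement matrix can achieve. The answer is two. We construct a matrix with $N$ unit-norm columns and $(T\log N)^{O(1)}$ rows on which, for a suitable $K$, two iterations recover every $T$-sparse signal, whatever its dynamic range. The recovery is stable under noise, and one iteration never suffices. We also show that such matrices are exceptional. For any $M\times N$ matrix with $N\ge M^2$, almost every rescaling of the columns forces $T$ iterations, for every $K$.

## 1. Introduction

Greedy algorithms for compressive sensing recover a sparse vector $x$ from

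$$y=\Phi x \tag{1.1}$$

by repeatedly correlating a residual with the columns, or atoms, of $\Phi$. Each iteration makes a pass over all the atoms, so it is tempting to keep the best $K$ of them rather than the best one. The resulting method is called KOMP by Maleh [1]. It is also known as the orthogonal super greedy algorithm [2], generalized OMP [3], and orthogonal multi-matching pursuit [5].

Maleh distinguishes two reasons to use KOMP. One may run fewer iterations and gain speed, or run all $T$ iterations and gain tolerance to wrong atoms. He sets the first aside, expecting that hardly any matrices would support it, and analyzes the second. We return to the first. If the matrix may be designed for the purpose, how few iterations suffice for all $T$-sparse signals?

There is a good reason to expect the answer $T$. When the entries of $x$ decay very quickly, the interference from the largest remaining entry drowns out all the others, so they should emerge one at a time. In Section 3 we prove that this is what happens for almost every strongly compressive matrix.

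Our main result, in Section 4, is that some matrices escape it completely. On these matrices the wrong atoms of the first iteration record the locations and phases of all the small entries, however small they are. The least-squares projection turns this record into large correlations, and the second iteration finishes the recovery. Section 5 extends the result to signals that are not sparse.

## 2. Preliminaries

The matrix $\Phi\in\mathbb C^{M\times N}$, with $M<N$, has columns $\phi_1,\dots,\phi_N$. A signal $x\in\mathbb C^N$ is $T$-sparse if its support $\Lambda$ has at most $T$ elements. We write $\Phi_A$ for the submatrix with columns in $A$, and $P_A^\perp$ for the orthogonal projection onto the complement of its range. Unmarked norms are Euclidean or spectral, and logarithms are natural.

**Definition 1:** The restricted isometry number $\delta_s$ is the least $\delta$ such that $\|\Phi_A^*\Phi_A-I\|\le\delta$ whenever $|A|\le s$.

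| TABLE I: K-FOLD ORTHOGONAL MATCHING PURSUIT |
|---|
| **Inputs:** $y$, $\Phi$, batch size $K$, number of iterations $R$. |
| **Procedure:** Start with $\Lambda_0=\emptyset$ and $r_0=y$. For $t=1,\dots,R$, form $\Lambda_t$ by adding to $\Lambda_{t-1}$ the $K$ new indices $i$ for which $\lvert\phi_i^*r_{t-1}\rvert$ is largest, and set $r_t=P_{\Lambda_t}^\perp y$. |
| **Output:** The vector $\tilde x$ equal to $\Phi_{\Lambda_R}^\dagger y$ on $\Lambda_R$ and zero elsewhere. |

In Section 3 we also allow a varying batch size $K_t$, as in the Hybrid $\alpha$-OMP of [1].

**Definition 2:** KOMP *recovers $x$ in $R$ iterations* if, for $y=\Phi x$ and for every way of breaking ties, $\Lambda\subseteq\Lambda_R$ and the columns of $\Phi_{\Lambda_R}$ are linearly independent. In that case $\tilde x=x$.

Let $G^A=\Phi^*P_A^\perp\Phi$. Its rows and columns in $A$ vanish. If $y=\Phi x+w$ and $A=\Lambda_t$, then

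$$\Phi^*r_t=G^Ax+\Phi^*P_A^\perp w. \tag{2.1}$$

When $\Phi_A$ has independent columns,

$$G^A_{lk}=\phi_l^*\phi_k-(\Phi_A^*\phi_l)^*(\Phi_A^*\Phi_A)^{-1}(\Phi_A^*\phi_k). \tag{2.2}$$

The guarantees in [1]–[3] use $T$ iterations. Wen, Zhou, Li and Tang [4] obtain the same count under

$$\delta_{KT+1}<\frac1{\sqrt{T/K+1}}. \tag{2.3}$$

Xu [5] and Wang, Kwon, Li and Shim [6] replace the right side by an absolute constant. In [6], the condition $\delta_{\max\{9,K+1\}T}\le1/8$ gives stable recovery after

$$\max\{T,\lfloor 8T/K\rfloor\} \tag{2.4}$$

iterations. To our knowledge, all smaller counts restrict the signal. The closest work is that of Xu [5], who asks whether $O(T/K)$ iterations suffice for $K\le T$. For $K\le\sqrt T$ he obtains $8(\Delta^2+2)T/K$ iterations, where $\Delta$ is the ratio of the largest to the smallest nonzero modulus in $x$. He also observes numerically that rapidly decaying signals take at least $T$ iterations. Such signals were studied for OMP in [8], and the iteration bound for CoSaMP in [7] likewise grows with the number of scales in the signal.

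We will show that the count $T$ is necessary outside a set of matrices of measure zero, and that within this set it can be reduced to $2$.

## 3. Generic Measurement Matrices

We begin by showing that a few atoms can create enough interference to fill a whole batch.

**Lemma 1:** Suppose that the columns of $\Phi_A$ are independent and that no other column lies in their span. Let $1\le K\le N-|A|$. Then some set $J$ of at most $\lceil KM/N\rceil$ columns of $G^A$ forms a submatrix with at least $K$ nonzero rows.

*Proof.* The matrix $G^A$ has $N-|A|$ nonzero rows and rank $\rho\le M-|A|$. Choose $\rho$ columns spanning its range, and assign each nonzero row to one of these columns in which it has a nonzero entry. Let $s=\lceil KM/N\rceil$. If $s\ge\rho$, take all $\rho$ columns. Otherwise the $s$ columns with the most rows assigned receive at least

$$s\,\frac{N-|A|}{M-|A|}\ge \frac{sN}{M}\ge K$$

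of them. □

**Theorem 1:** Let $\Phi$ be any $M\times N$ matrix with $M<N$. For almost every $d\in(0,\infty)^N$, the matrix $\Phi D$ with $D=\operatorname{diag}(d)$ has the following property. If the pursuit with batch sizes $K_1,\dots,K_R$ recovers every $T$-sparse signal in $R$ iterations, then

$$T\le\sum_{t=1}^R\left\lceil\frac{K_tM}{N}\right\rceil. \tag{3.1}$$

*Proof.* Write signals for $\Phi D$ as $D^{-1}x$. The measurements are then $\Phi x$, and after a set $A$ has been selected the correlations have moduli $d_i|(G^Ax)_i|$. Discard those $d$ for which two nonzero moduli coincide for some $A$ and some $x\in\mathbb Q^N$. This removes countably many hyperplanes. Fix any remaining $d$.

Suppose that recovery holds and (3.1) fails. Independence gives $\sum_tK_t\le M<N$. Let $s_t=\lceil K_tM/N\rceil$. Call $x$ *$t$-strict* if, in each of the first $t$ iterations, the selected correlations are strictly larger in modulus than those left unselected. A sufficiently small change of $x$ preserves this property and these selections.

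We construct, by induction on $t$, a rational $t$-strict vector with at most $s_1+\dots+s_t$ nonzero entries. Start with zero. Given such an $x$ with $t<R$, let $A=\Lambda_t$. The columns of $\Phi_A$ are independent, because $x$ is recovered.

No column $\phi_j$ with $j\notin A$ lies in their span. If one did, we could make $x_j$ nonzero by a small change, keeping $x$ $T$-sparse. The correlation at $j$ would be zero after iteration $t$, and ties could be broken so that $j$ is never selected.

Lemma 1 therefore gives a set $J$ of at most $s_{t+1}$ columns with at least $K_{t+1}$ nonzero rows. For each such row $i$, the real changes of $x_J$ that make $(G^Ax)_i=0$ lie in a proper affine subspace. A small rational change avoids all these subspaces. At least $K_{t+1}$ correlations are then nonzero, and all nonzero correlations have distinct moduli. The new vector is thus $(t+1)$-strict.

At $t=R$ we have an $R$-strict vector with fewer than $T$ nonzero entries. Make one entry outside $\Lambda_R$ nonzero by a small change. The resulting $T$-sparse signal is not recovered, a contradiction. □

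**Corollary 1:** For almost every rescaling of the columns of $\Phi$, recovery of all $T$-sparse signals requires at least $T$ iterations in each of these cases:

1. The batch size is a constant $K\le N/M$.
2. The batch size is any constant, and $M^2\le NT/2$.
3. The batch sizes are arbitrary, and $M^2\le N$.

*Proof.* In cases 1 and 3 every term of (3.1) equals one, since $K_t\le M$. In case 2, $R<T$ would force $KM/N>1$, and hence $T<2RKM/N\le2M^2/N$. □

The corollary holds almost surely for Gaussian matrices, whose column lengths have a density and are independent of their directions. It confirms Xu's numerical observation, and answers his question negatively for almost every matrix with $N\ge KM$. In these ranges, no satisfiable condition made of strict inequalities on restricted isometry numbers can save even one iteration.

For all matrices without exception, we have only the following bound.

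**Proposition 1:** If $M<N$ and $T\ge2$, KOMP does not recover every $T$-sparse signal in one iteration.

*Proof.* Recovery requires nonzero columns and $K\le M$. Since $N>M$, some pair of distinct columns has $\phi_j^*\phi_i\ne0$. Take $x_i=1$, $x_j=-\phi_j^*\phi_i/\|\phi_j\|^2$, and all other entries zero. Then $\phi_j^*\Phi x=0$, so ties can be broken to leave $j$ out. □

## 4. Recovery in Two Iterations

We now show that Proposition 1 is sharp. The construction relies on the exact ties that rescaling destroys.

The first $n$ atoms will be called *detectors*. Every atom has nonzero inner products, all of one modulus, with a small fraction of them. The dominant entry of the signal therefore puts many detectors into a tie. Any other entry, however small, breaks the tie on the detectors that it shares with the dominant one. The first iteration selects those on which the two phases agree. A weak low-rank component of the Gram matrix then converts this agreement into a large correlation at the small entry.

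The sparse patterns with small intersections come from superimposed codes [9]. Recovering a direction by averaging vectors chosen by sign comparisons is an idea from one-bit compressive sensing [10].

Fix a small absolute constant $c>0$, and set

$$\epsilon=c/T^2,\qquad L=\lceil8\epsilon^{-2}\log N\rceil, \tag{4.1}$$

$$n=L^{200},\quad p=L^{-8},\quad m=p^2n,\quad \gamma=L^{22}/n,\quad\kappa=L^{-90},\quad K=T^2m. \tag{4.2}$$

We assume $2\le T\le N$ and $N>L^{374}$. The exponents are chosen for convenience. We will repeatedly use

$$T^4\le L,\qquad 8\log N\le L,\qquad \gamma pm=L^{-2},\qquad\gamma^2pm^2=L^4. \tag{4.3}$$

Constants in $O(\cdot)$ are absolute and independent of $c$. For vectors and matrices, $O(\cdot)$ refers to the norm. Since $L\ge c^{-2}$, taking $c$ small also makes $L$ large. On the unit circle, $d\zeta$ is the uniform probability measure and $|J|$ is the measure of an arc $J$.

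**Lemma 2:** There are unit vectors $v_1,\dots,v_N\in\mathbb R^L$ and an $n\times N$ matrix $H$ with the following properties. Every entry of $H$ is zero or has modulus one, and the first $n$ columns form a Hermitian matrix with zero diagonal. Define

$$\Gamma_j=\{g:H_{gj}\ne0\},\qquad \Gamma_{ij}(J)=\{g\in\Gamma_i\cap\Gamma_j:H_{gi}/H_{gj}\in J\}.$$

Let $E$ have entries $E_{gj}=H_{gj}-p\,v_g^*v_j$ for $g\ne j$ and $E_{gg}=0$, and denote its columns by $E_j$. Then, for all distinct $i,j,k$ and every arc $J$:

(a) $|v_i^*v_j|\le\epsilon$.

(b) $|\Gamma_i|\ge pn/2$, $\ |\Gamma_i\cap\Gamma_j|\le2m$, and $|\Gamma_i\cap\Gamma_j\cap\Gamma_k|\le2pm$.

(c) $|E_i^*E_j|\le\kappa n$.

(d) $|\Gamma_{ij}(J)|\le2m|J|+\kappa n$, and

$$\Big\|\sum_{g\in\Gamma_{ij}(J)}H_{gi}v_g-\frac mL\int_J(v_i+\zeta v_j)\,d\zeta\Big\|\le\kappa n. \tag{4.4}$$

*Proof.* We use Hoeffding's inequality [12]: a sum of $q$ independent real variables, each of modulus at most $b$, deviates from its mean by more than $s$ with probability at most $2\exp(-s^2/(2qb^2))$.

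In particular, $N$ independent normalized random sign vectors in dimension at least $8\mu^{-2}\log N$ have all pairwise inner products at most $\mu$ in modulus, with probability at least $1-N^{-2}$. Choose the $v_j$ in this way. Applying the inequality also to each entry of $\sum_{g\le n}v_gv_g^*$, we can fix them so that (a) holds and

$$\Big\|\sum_{g\le n}v_gv_g^*-\frac nLI\Big\|\le\frac{\kappa n}{10}. \tag{4.5}$$

Choose the $H_{gj}$ independently for $g\le n$ and $g<j$. Each is zero with probability $1-p$. Otherwise it is a point $\omega$ of the unit circle with density $1+(v_g^*v_j)(\omega+\bar\omega)$. Complete the first $n$ columns by Hermitian symmetry. The density is at most $2$ and is invariant under conjugation, and $\mathbb EH_{gj}=p\,v_g^*v_j$ for $g\neq j$.

Each quantity in (b)–(d) is a sum over $g$ of terms bounded by $4$. After the rows $g\in\{i,j,k\}$ are omitted, all the entries of $H$ involved are independent. Up to $O(1)$, the means in (b) are $pn$, $m$ and $pm$, the mean of $E_i^*E_j$ is zero, and the mean of $|\Gamma_{ij}(J)|$ is at most $2m|J|$. For the vector sum, substitute $H_{gj}=\omega$ and $H_{gi}=\zeta\omega$, and use

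$$\int\zeta\omega\,\big(1+\alpha(\zeta\omega+\overline{\zeta\omega})\big)\big(1+\beta(\omega+\bar\omega)\big)\,d\omega=\alpha+\zeta\beta.$$

Its mean is therefore

$$p^2\Big(\sum_{g\le n}v_gv_g^*\Big)\int_J(v_i+\zeta v_j)\,d\zeta+O(1).$$

Divide the circle into $n$ equal cells, and first consider only arcs that are unions of cells. The sums above then have $O(N^5)$ real coordinates in total. Each deviates from its mean by more than $\kappa n/(20L)+O(1)$ with probability at most $2\exp(-L^{18}/12800)$. Since $\log N\le L$, some choice of $H$ has no such deviation.

For this choice (b) and (c) hold, because $\kappa n=L^{110}$ and $pm=L^{176}$. By (4.5), (d) holds for unions of cells with error $\kappa n/2$. An arbitrary arc differs from such a union in at most two cells. These contain $O(\kappa n/L)$ rows and change the integral term by $O(1)$, so (d) follows. □

Next we realize $H$ as part of a Gram matrix. Define weights $a_j=1$ for $j\le n$ and $a_j=1/(2T)$ for $j>n$. Let $V_A$ be the matrix with rows $a_jv_j^*$, $j\in A$.

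**Lemma 3:** There is a matrix $\Phi$ with $N$ unit-norm columns and $M\le L^{374}$ rows such that

$$\phi_g^*\phi_j=\gamma a_jH_{gj}\quad(g\le n,\ j\ne g),\qquad|\phi_i^*\phi_j|\le\gamma a_ia_j\quad(i\ne j). \tag{4.6}$$

If $|A|\le n$ and $A$ contains $k$ indices larger than $n$, then

$$\|\Phi_A^*\Phi_A-I-\gamma pV_AV_A^*\|\le k\gamma p+O(L^{-23}). \tag{4.7}$$

In particular, $\delta_{200K}\le1/L$.

*Proof.* For $|A|\le n$, Lemma 2(c) and Gershgorin's theorem give $\|E_A\|^2\le4n+\kappa n^2\le2\kappa n^2$. Hence

$$\gamma\|E_A\|=O(L^{-23}). \tag{4.8}$$

The Hermitian matrix $Q=(1-\gamma p)I+\gamma E_{\{1,\dots,n\}}$ is therefore $I+O(L^{-23})$. Let $\psi_1,\dots,\psi_n$ be the columns of $Q^{1/2}$, and let $\psi_j=\gamma Q^{-1/2}E_j$ for $j>n$. For $g\le n$ and $j\ne g$ we have $\|\psi_g\|^2=1-\gamma p$ and $\psi_g^*\psi_j=\gamma E_{gj}$. For distinct $i,j>n$ we have $\|\psi_j\|=O(L^{-23})$ and

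$$|\psi_i^*\psi_j|\le\gamma^2\big(\kappa n+4n\|Q^{-1}-I\|\big)=O(\gamma/L).$$

Since $\gamma p=L^{-186}$, random sign vectors provide unit vectors $f_1,\dots,f_N$ in dimension $L^{373}$ with $|f_i^*f_j|\le\gamma p$ for $i\neq j$. Define

$$\phi_j=\big(a_j\sqrt{\gamma p}\,v_j,\ a_j\psi_j,\ \beta_jf_j\big),$$

where $\beta_j\in[0,1]$ makes the norm one. For detectors $\beta_j=0$, which gives the equality in (4.6). For distinct $i,j>n$,

$$|\phi_i^*\phi_j|\le a_ia_j\big(\gamma p+O(\gamma/L)\big)+\gamma p\le\gamma a_ia_j.$$

The matrix in (4.7) has diagonal entries of modulus at most $\gamma p$. Its off-diagonal entries in the detector rows and columns contribute $O(L^{-23})$ to its norm, by (4.8). In the remaining block, the $\psi_j$ contribute $O(L^{-46})$, again by (4.8), and the $f_j$ contribute at most $k\gamma p$. This proves (4.7).

Finally, $\|V_A\|^2\le|A|$ and $\gamma pK=T^2L^{-2}$. Thus $\delta_{200K}\le400T^2L^{-2}+O(L^{-23})\le1/L$. □

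We can now prove the main result.

**Theorem 2:** There is an absolute constant $C$ such that the following holds whenever $2\le T\le N$ and $N>(T\log N)^C$. There exist $K\le M\le(T\log N)^C$ and $\Phi\in\mathbb C^{M\times N}$ with unit-norm columns such that KOMP recovers every $T$-sparse signal in two iterations. Moreover, if $x$ is $T$-sparse and $y=\Phi x+w$, then after two iterations

$$\|x-\tilde x\|\le(T\log N)^C\|w\|, \tag{4.9}$$

however ties are broken.

*Proof.* Choose $C$ so that $L^{374}\le(T\log N)^C$, and use the matrix of Lemma 3. Put

$$\xi_j=a_jx_j,\qquad\tau=\|\xi\|_\infty,\qquad\nu=\|w\|/\gamma.$$

For $j\in\Lambda$ let $\sigma_j=\xi_j/|\xi_j|$, and call $j$ *visible* if $|\xi_j|>L^4\nu$. We will prove that

$$\sum_{j\notin\Lambda_2}|\xi_j|\le2L^9\nu. \tag{4.10}$$

This is clear if no index is visible. Assume therefore that $\tau>L^4\nu$, and fix $j_*$ with $|\xi_{j_*}|=\tau$.

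*Step 1: The first selection.* Let $c_l=|\phi_l^*y|/\gamma$. By (4.6), for a detector $g\notin\Lambda$, the number $c_g$ is within $\nu$ of $|(H\xi)_g|$. For any other $l\notin\Lambda$,

$$c_l\le\tau/2+\nu<\tau-\nu.$$

At least $pn/2-2Tm-T\ge K$ detectors outside $\Lambda$ lie in $\Gamma_{j_*}$ and in no other $\Gamma_j$ with $j\in\Lambda$. Each has $c_g\ge\tau-\nu$. Hence every selected index has $c_l\ge\tau-\nu$.

An index with $c_l>\tau+\nu$ either belongs to $\Lambda$ or is a detector lying in two of the sets $\Gamma_j$, $j\in\Lambda$. There are at most $T+T(T-1)m\le K$ such indices, so all of them are selected.

Write

$$A=\Lambda_1,\qquad S=A\setminus\Lambda,\qquad B=A\cap\Lambda,\qquad U=\Lambda\setminus A.$$

We have shown that $S$ consists of detectors and that, for a detector $g\notin\Lambda$,

$$|(H\xi)_g|>\tau+2\nu\ \Longrightarrow\ g\in S\ \Longrightarrow\ |(H\xi)_g|\ge\tau-2\nu. \tag{4.11}$$

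If $|\xi_j|\ge\tau/4$, then $c_j\ge\tau/(4\gamma)-T\tau-\nu>\tau+\nu$, so $j\in B$. Thus $j_*\in B$, and $|\xi_l|<\tau/4$ for all $l\notin A$. Two such entries cannot reach the level $\tau-2\nu$ by themselves. Consequently,

$$S\subseteq\bigcup_{j\in\Lambda\setminus\{k,l\}}\Gamma_j\qquad\text{for all }k,l\notin A.$$

By Lemma 2(b), for distinct $k,l\notin A$,

$$|S\cap\Gamma_l|\le2Tm,\qquad|S\cap\Gamma_k\cap\Gamma_l|\le2Tpm. \tag{4.12}$$

*Step 2: The selected detectors record the phases.* For $l\notin A$, define

$$b_l=\frac{\Phi_A^*\phi_l}{\gamma a_l},\qquad u_l=\frac LmV_A^*b_l.$$

The entries of $b_l$ equal $H_{gl}$ on $S$ and have modulus at most one on $B$. Therefore

$$u_l=\frac Lm\Big(\sum_{g\in S}H_{gl}v_g+O(T)\Big),\qquad\|u_l\|\le\frac Lm\big(|S\cap\Gamma_l|+T\big)=O(TL). \tag{4.13}$$

Let $U_+$ be the set of visible indices in $U$, and fix $i\in U_+$. For $j\in\Lambda\setminus\{i\}$, consider the subsets of the unit circle

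$$J_j=\{\zeta:|\xi_j+\zeta\xi_i|>\tau+2\nu\},\qquad J_j'=\{\zeta:|\xi_j+\zeta\xi_i|\ge\tau-2\nu\}.$$

If $\theta$ is the angle between $\zeta$ and $\sigma_j\bar\sigma_i$, then

$$|\xi_j+\zeta\xi_i|^2=|\xi_j|^2+|\xi_i|^2+2|\xi_i||\xi_j|\cos\theta. \tag{4.14}$$

So both sets are arcs centered at $\sigma_j\bar\sigma_i$, possibly empty or full. If $J_j'$ is nonempty, then $|\xi_j|\ge\tau/2$ and $j\in B$. On $J_j'\setminus J_j$, the value of $\cos\theta$ is confined to an interval of length

$$\frac{8\tau\nu}{2|\xi_i||\xi_j|}\le8L^{-4}.$$

Thus $J_j'\setminus J_j$ consists of at most two arcs, each of measure $O(L^{-2})$.

Every $g\in S\cap\Gamma_i$ lies in some $\Gamma_j$ with $j\in\Lambda\setminus\{i\}$. For a given $j$, set aside the rows of $\Gamma_i\cap\Gamma_j$ that belong to $\Lambda$ or to a third set $\Gamma_k$, $k\in\Lambda$. There are at most $T+2Tpm$ of them. Every other row of $\Gamma_i\cap\Gamma_j$ satisfies

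$$|(H\xi)_g|=|\xi_j+\zeta\xi_i|,\qquad\zeta=H_{gi}/H_{gj}.$$

By (4.11), such a row is selected if $\zeta\in J_j$, and is not selected if $\zeta\notin J_j'$. By Lemma 2(d), only $O(mL^{-2})$ rows have $\zeta\in J_j'\setminus J_j$. It follows that

$$\sum_{g\in S}H_{gi}v_g=\sum_{j\in B}\ \sum_{g\in\Gamma_{ij}(J_j)}H_{gi}v_g+O(TmL^{-2}).$$

Let $\theta_{ij}\in[0,\pi]$ be the half-angle of $J_j$. Evaluating the integral in (4.4) gives

$$\sigma_iu_i=\frac1\pi\sum_{j\in B}\big(\theta_{ij}\,\sigma_iv_i+\sin\theta_{ij}\,\sigma_jv_j\big)+O(T/L). \tag{4.15}$$

In particular $\|u_i\|=O(T)$. For $j=j_*$, equation (4.14) gives

$$|\cos\theta_{ij_*}|=\frac{\big|4\tau\nu+4\nu^2-|\xi_i|^2\big|}{2\tau|\xi_i|}\le4L^{-4}+\frac18\le\frac12.$$

Now take distinct $i,k\in U_+$. Neither belongs to $B$, so (4.15) and Lemma 2(a) yield

$$\operatorname{Re}\,(\sigma_iu_i)^*(\sigma_ku_k)=\frac1{\pi^2}\sum_{j\in B}\sin\theta_{ij}\sin\theta_{kj}+O(T^2\epsilon+T^2/L).$$

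Every term of the sum is nonnegative, the term $j_*$ is at least $3/4$, and the error is $O(c)$. For small $c$,

$$\operatorname{Re}\,(\sigma_iu_i)^*(\sigma_ku_k)\ge\frac1{20}. \tag{4.16}$$

This bound does not depend on the sizes of $x_i$ and $x_k$.

*Step 3: The effect of the projection.* The set $A$ contains at most $T$ indices larger than $n$. By (4.7) and the Woodbury identity,

$$(\Phi_A^*\Phi_A)^{-1}=I-\gamma pV_AWV_A^*+O(L^{-23}),\qquad W=(I+\gamma pV_A^*V_A)^{-1}.$$

Here $\|W\|\le1$ and $\|W-I\|\le\gamma pK=T^2L^{-2}$. Insert this in (2.2) and use $\|b_l\|^2\le n$. For distinct $l,k\notin A$,

$$\frac{G^A_{lk}}{\gamma a_la_k}=O(1)-\gamma\,b_l^*b_k+\frac{\gamma^2pm^2}{L^2}\,u_l^*Wu_k+O(\gamma nL^{-23}).$$

By (4.12), $\gamma|b_l^*b_k|\le\gamma(2Tpm+T)=O(T/L^2)$. The last error is $O(1/L)$. Using (4.3), we obtain

$$G^A_{lk}=\gamma a_la_k\big(L^2u_l^*Wu_k+O(1)\big). \tag{4.17}$$

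On the diagonal, $G^A_{ll}\ge1-\delta_{K+1}\ge1/2$.

*Step 4: The second selection.* Let $X=\sum_{k\in U_+}|\xi_k|$. The invisible entries of $\xi$ have total modulus at most $TL^4\nu\le L^9\nu$. So (4.10) holds if $X\le L^9\nu$. Suppose that $X>L^9\nu$. It suffices to show that $U_+\subseteq\Lambda_2$.

Let $l\in U_+$ or $l\notin A\cup\Lambda$, and expand $\phi_l^*r_1/(\gamma a_l)$ using (2.1). By (4.13) and (4.17), the invisible entries contribute $O(TL^4\nu\cdot T^2L^4)=O(X)$. The noise contributes at most $2T\nu=O(X)$. Hence

$$\frac{\phi_l^*r_1}{\gamma a_l}=\frac{G^A_{ll}x_l}{\gamma a_l}+L^2\sum_{k\in U_+\setminus\{l\}}(u_l^*Wu_k)\,\xi_k+O(X). \tag{4.18}$$

For $l=i\in U_+$, multiply by $\bar\sigma_i$ and take real parts. The first term is at least $|\xi_i|/(2\gamma)\ge L^2|\xi_i|$. For the others, (4.16) gives

$$\operatorname{Re}\,(\sigma_iu_i)^*W(\sigma_ku_k)\ge\frac1{20}-O(T^4L^{-2})\ge\frac1{25}.$$

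The terms therefore add without cancellation, and

$$|\phi_i^*r_1|\ge\gamma a_iX\big(L^2/25-O(1)\big)\ge\frac{\gamma XL^2}{60T}\qquad(i\in U_+). \tag{4.19}$$

Call an index $l\notin A\cup\Lambda$ *heavy* if $|S\cap\Gamma_l|>m/L^2$. If such an index is not heavy, then $\|u_l\|\le2/L$ by (4.13), and (4.18) gives $|\phi_l^*r_1|=O(\gamma XTL)$. Since $T^2\le\sqrt L$, this is strictly below the level in (4.19).

There are fewer than $L^3$ heavy indices. Otherwise, inclusion–exclusion applied to $L^3$ of them, together with (4.12), would give

$$|S|\ge L^3\frac m{L^2}-\binom{L^3}{2}2Tpm\ge m\big(L-T/L^2\big)>K.$$

Thus at most $T+L^3\le K$ indices reach the level in (4.19). All of them are selected, and they include $U_+$. This proves (4.10).

*Step 5: The error.* Since $|x_j|\le2T|\xi_j|$ and $\nu=L^{178}\|w\|$, inequality (4.10) gives

$$\|x_{\Lambda_2^c}\|\le L^{188}\|w\|. \tag{4.20}$$

For any $R\le199$, the bound $\delta_{200K}\le1/L$ shows that $\Phi_{\Lambda_R}$ has independent columns and that the output after $R$ iterations satisfies

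$$\|x-\tilde x\|\le\|x_{\Lambda_R^c}\|+\big\|\Phi_{\Lambda_R}^\dagger(\Phi x_{\Lambda_R^c}+w)\big\|\le3\|x_{\Lambda_R^c}\|+2\|w\|. \tag{4.21}$$

Taking $R=2$ proves (4.9). When $w=0$, (4.20) says that $\Lambda\subseteq\Lambda_2$. □

When $N\ge M^2$, Corollary 1 applies to this very matrix. An arbitrarily small change in its column lengths raises the worst-case count from $2$ to at least $T$, while changing its restricted isometry numbers arbitrarily little. Noise in the measurements has no such effect, as (4.9) shows.

## 5. General Signals

The constant in (4.9) is large, but a fixed number of further iterations makes it absolute. Let $x_T$ be a best $T$-term approximation of $x$. The next bound has the form of Theorem 4 in [1], which uses $T$ iterations and a constant of order $\sqrt{T/K}$.

**Theorem 3:** Let $\Phi$ and $K$ be as in the proof of Theorem 2. For every $x\in\mathbb C^N$ and $y=\Phi x+w$, the output of KOMP after $191$ iterations satisfies

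$$\|x-\tilde x\|\le16\|x-x_T\|+\frac{15}{\sqrt T}\|x-x_T\|_1+15\|w\|. \tag{5.1}$$

*Proof.* First let $x$ be $T$-sparse. We use the standard comparison of selected and missed indices, as in [7] and [11]. Let $A=\Lambda_t$ with $t\le190$, let $U=\Lambda\setminus A$, and let $Z$ be the next batch.

The restriction of $G^A$ to $U\cup Z$ is a Schur complement of a Gram matrix with eigenvalues in $[1-1/L,1+1/L]$. Its eigenvalues lie in the same interval. By (2.1), the correlations on $U\cup Z$ are $x_U+h$, where

$$\|h\|\le L^{-1}\|x_U\|+\sqrt{1+1/L}\,\|w\|.$$

Since $K\ge T$, we have $|Z\setminus U|\ge|U\setminus Z|$. The selection rule gives $\|(x_U+h)_{U\setminus Z}\|\le\|h_{Z\setminus U}\|$, and so

$$\|x_{U\setminus Z}\|\le\sqrt2\,\|h\|\le\frac2L\|x_U\|+2\|w\|.$$

Apply this $189$ times, starting from (4.20). For large $L$ it gives $\|x_{\Lambda_{191}^c}\|\le4\|w\|$. By (4.21), the error is at most $14\|w\|$.

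For general $x$, apply this bound to $x_T$ with noise $\Phi(x-x_T)+w$. Then use the inequality

$$\|\Phi z\|\le\sqrt{1+\delta_T}\,\big(\|z\|+\|z\|_1/\sqrt T\big),$$

valid for all $z$ by [7, Proposition 3.5], and add $\|x-x_T\|$. □

## 6. Conclusion

For $N>(T\log N)^C$, the least number of iterations in which KOMP can recover all $T$-sparse signals from compressive measurements is exactly two, and $(T\log N)^{O(1)}$ measurements attain it. Maleh's expectation that few matrices permit a speed-up also holds in a precise sense: when $N\ge M^2$, those that save even one iteration form a set of measure zero.

Theorem 2 is an existence result, and we make no practical claim for it. Its proof uses $O((T^4\log N)^{374})$ rows, a batch size larger than $T$, and exact comparison of correlations. We have not determined the fewest rows that permit two iterations, or whether an exceptional matrix with $N\ge M^2$ can achieve $O(T/K)$ iterations for large $K\le T$.

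## References

[1] R. Maleh, "Improved RIP analysis of orthogonal matching pursuit," arXiv:1102.4311, 2011.

[2] E. Liu and V. N. Temlyakov, "The orthogonal super greedy algorithm and applications in compressed sensing," *IEEE Trans. Inf. Theory* 58 (2012), 2040–2047.

[3] J. Wang, S. Kwon and B. Shim, "Generalized orthogonal matching pursuit," *IEEE Trans. Signal Process.* 60 (2012), 6202–6216.

[4] J. Wen, Z. Zhou, D. Li and X. Tang, "A novel sufficient condition for generalized orthogonal matching pursuit," arXiv:1603.01507, 2016.

[5] Z. Xu, "The performance of orthogonal multi-matching pursuit under RIP," arXiv:1210.5323, 2012.

[6] J. Wang, S. Kwon, P. Li and B. Shim, "Recovery of sparse signals via generalized orthogonal matching pursuit: A new analysis," arXiv:1304.0941, 2013.

[7] D. Needell and J. A. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Appl. Comput. Harmon. Anal.* 26 (2009), 301–321.

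[8] M. A. Davenport and M. B. Wakin, "Analysis of orthogonal matching pursuit using the restricted isometry property," *IEEE Trans. Inf. Theory* 56 (2010), 4395–4401.

[9] W. H. Kautz and R. C. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inf. Theory* 10 (1964), 363–377.

[10] Y. Plan and R. Vershynin, "Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach," *IEEE Trans. Inf. Theory* 59 (2013), 482–494.

[11] S. Foucart, "Hard thresholding pursuit: An algorithm for compressive sensing," *SIAM J. Numer. Anal.* 49 (2011), 2543–2563.

[12] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.* 58 (1963), 13–30.
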